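# Mixture trees from long binary sequences: a deterministic equivalent and a dimension-free consistency threshold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A mixture tree is the family of nonparametric maximum likelihood fits of the ancestral mixture model, indexed by the mutation probability $p$. This article determines when a level of the tree estimates the population, and what it fits when it does not. Let $g$ be the population fit, with the kernel scaled to have maximum one. For $n$ independent sequences from an arbitrary population, the fitted likelihoods are consistent if $ng(X)\to\infty$ in probability, and the estimator essentially returns the sample if $ng(X)\to0$. The bounds involve neither the sequence length $L$ nor $\log n$, and they also hold for normal location mixtures. Suppose further that every site takes each value with conditional probability at least $p_0>0$. Then, for every $n$, the fitted likelihoods of the observed sequences are given by the solution of a deterministic concave programme, with mean error exponentially small in $L$ for fixed $p$ and $p_0$. For such populations, when $n\to\infty$ and $\log n=o(L)$, the tree passes from reproducing the sample to estimating the population at time $\log(L/\log n)+O(1)$.

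*Some key words:* Ancestral mixture model; Deterministic equivalent; High dimension; Mixture tree; Nonparametric maximum likelihood; Sieve parameter.

## 1. INTRODUCTION

Chen and Lindsay (2006) proposed to cluster long binary sequences by computing the nonparametric maximum likelihood estimator (NPMLE) of a mixture of mutation kernels at each mutation probability. They read the fit at time $\eta$ as an estimate of the population $\eta$ units in the past. Their evidence was a case study with 18 sites. The statistical question behind the method is how many sequences this reading requires, and what the tree shows when there are fewer.

The existing theory of the NPMLE, which begins with Kiefer and Wolfowitz (1956), treats the dimension $L$ as fixed or small. For normal mixtures with bounded means, Saha and Guntuboyina (2020) bounded the squared Hellinger risk by a multiple of $(\log n)^{L+1}/n$, and Wang and Li (2026) obtained the sharp order $(\log n)^L/n$ for sub-Gaussian means. Han, Shen and Wu (2026) bounded the number of components, and Aragam and Yang (2024) studied the fits as the bandwidth varies. Rates of this form are informative only when $\log n$ is at least of order $L\log L$.

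The NPMLE is also the plug-in solution of a rate–distortion problem. Its consistency in that form is due to Harrison and Kontoyiannis (2008), and Yang et al. (2023) gave error bounds with constants depending on the dimension. Both that paper and Lei, Hassani and Saeedi Bidokhti (2022) note that rates estimated from $n$ points saturate at $\log n$. For the kernel density estimator, Biroli and Mézard (2024) found transitions at exponential sample sizes by methods of statistical physics. None of these works gives a general description of the NPMLE in high dimension.

In this article, we prove two theorems. Write $k$ for the kernel scaled to have maximum one, and $\hat g$ and $g$ for the sample and population fits. Theorem 1 holds for every population of binary sequences, whether or not it follows the model. It shows that at the observations $\hat g$ equals $g+1/n$ up to a factor that is bounded in probability. The fit is consistent when $ng(X)\to\infty$, however slowly, and it reproduces the sample when $ng(X)\to0$.

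Theorem 2 removes the bounded factor. Let $w$ maximize $E\log w(X)$ subject to

$$
nE\{w(X)k(X,\mu)\}+w(x)k(x,\mu)\le1\quad\text{for all }x,\mu .
$$

If the conditional probabilities at each site are bounded away from zero, as they are in any ancestral mixture, then $n\,w(X_i)\,\hat g(X_i)$ is close to one for all but a small fraction of the sample. For fixed $p$ the error is exponentially small in $L$, whatever the sample size. Without its second term, the constraint gives the dual of the population likelihood problem (Lindsay, 1983). Thus one additional term accounts for all the overfitting. Both theorems concern fitted likelihoods. We make no claim about the exact number of components or the order in which they merge.

Section 2 fixes the notation. Section 3 proves a uniform law of large numbers for mixtures in which the dimension does not appear. The threshold is established in section 4 and the deterministic equivalent in section 5. Section 6 applies them to the time scale of the tree and to particular populations.

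## 2. THE MODEL AND ITS FITTED VALUES

### 2.1 The scaled kernel

For $0<p<\frac12$, put $\psi=\log\{(1-p)/p\}$ and $\eta=-\log(1-2p)$. The mutation kernel on $\Omega=\{0,1\}^L$ is $(1-p)^Lk(x,\mu)$, where

$$
k(x,\mu)=\exp(-\psi\|x-\mu\|^2).
$$

For a finite measure $Q$ on $\Omega$, let $g_Q(x)=\int k(x,\mu)\,dQ(\mu)$. When $Q$ is a probability distribution, the ancestral mixture $A(Q,p)$ has mass function $(1-p)^Lg_Q$.

In sections 3 and 4, $\Omega$ may be any closed subset of $\mathbb R^L$. The choice $\Omega=\mathbb R^L$, $\psi=1/(2\sigma^2)$ gives normal location mixtures. The observations $X_1,\dots,X_n$, and a further observation $X$, are independent with distribution $P$ on $\Omega$. We write $Pf$ for $\int f\,dP$ and $P_nf$ for the sample average. The letter $C$ denotes absolute constants.

### 2.2 Sample and population fits

Let $\hat Q$ be any measurably chosen NPMLE, and put $\hat g=g_{\hat Q}$. The gradient characterization (Lindsay, 1995) gives

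$$
P_n\{k(\cdot,\mu)/\hat g\}\le1\qquad(\mu\in\Omega). \tag{1}
$$

Taking $\mu=X_i$ shows that

$$
n\hat g(X_i)\ge1. \tag{2}
$$

We call $g=g_{Q^*}$, with $Q^*$ a probability distribution, a *population fit* if

$$
P\{k(\cdot,\mu)/g\}\le1\qquad(\mu\in\Omega). \tag{3}
$$

When $\Omega$ is finite, any maximizer of $P\log g_Q$ is a population fit. When $P$ belongs to the ancestral or normal model being fitted, the true mixing distribution gives equality in (3). By the nesting lemma of Chen and Lindsay (2006), this covers $P=A(Q,p_0)$ at every $p\le p_0$.

Ratios will be compared with one through the loss

$$
\ell(r)=\{(r-1)/(r+1)\}^2=\ell(1/r).
$$

The fit is *consistent at the sample* if $EP_n\ell(\hat g/g)\to0$, that is, if $\hat g(X_1)/g(X_1)\to1$ in probability. In limit statements $P$, $L$ and $\psi$ may vary with $n$.

### 2.3 Mutable populations

A distribution on $\{0,1\}^L$ is *$p_0$-mutable*, where $0<p_0\le\frac12$, if each site takes each value with conditional probability at least $p_0$ given the other sites. Every $A(Q,p_0)$ has this property. So do mixtures whose mutation probabilities vary in $[p_0,\frac12]$ between sites and components.

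**Lemma 1.** *If $\nu$ is $q$-mutable, then $\nu\{k(\cdot,\mu)\}\le\exp\{-q(1-e^{-\psi})L\}$ for every $\mu$.*

*Proof:* Given the preceding sites, each site differs from that of $\mu$ with probability at least $q$. Successive conditioning gives the bound $\{1-q(1-e^{-\psi})\}^L$. □

## 3. A LAW OF LARGE NUMBERS FREE OF THE DIMENSION

In this section we control sample averages uniformly over all mixing distributions. The kernel is cut into layers according to its size. The layer of size $e^{-t}$ involves about $e^{5t}$ observations at most near any one point, so it can be handled locally. We rescale $\Omega$ so that $\psi=1$, here and in the proofs of Theorems 1 and 2(a).

### 3.1 Layers of the kernel

Fix a measurable $w:\Omega\to[0,1]$ such that

$$
h(\mu)=nP\{w\,k(\cdot,\mu)\}\le1\qquad(\mu\in\Omega). \tag{4}
$$

Let $\chi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\chi(u)=0$ otherwise, so that $\sum_{t\in\mathbb Z}\chi(u-t)^2=1$. With $z=\|x-\mu\|^2-\log w(x)$, define for integers $t,T\ge1$

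$$
f_t(x,\mu)=e^{-z}\chi(z-t)^2,\qquad F=\sum_{t\ge T}f_t,\qquad s_Q(x)=n\int F(x,\mu)\,dQ(\mu).
$$

These are zero where $w(x)=0$. We have

$$
0\le F\le wk,\qquad F=wk\ \text{ wherever }wk\le e^{-T},\qquad Ps_Q\le\int h\,dQ. \tag{5}
$$

**Proposition 1.** *Let $\phi:[0,\infty)\to[0,1]$ be 1-Lipschitz with $\phi(0)=0$. Under (4),*

$$
E\sup_Q|(P_n-P)\phi(s_Q)|\le\delta_T=CT^{5/2}e^{-T/2},
$$

*where the supremum is over all probability distributions on $\Omega$.*

Since $F$ is bounded and continuous in $\mu$, all suprema over $Q$ or $\mu$ can be taken over countable sets. Let $\varepsilon_i$ be independent random signs. We use four standard tools (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013).

* *Symmetrization.* $E\sup_f|\sum_i\{f(X_i)-Pf\}|\le2E\sup_f|\sum_i\varepsilon_if(X_i)|$.
* *Contraction.* For bounded $V\subset\mathbb R^n$ and $\phi$ as above, $E\sup_{v\in V}|\sum\varepsilon_i\phi(v_i)|\le2E\sup_{v\in V}|\sum\varepsilon_iv_i|$.
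* *Dudley's bound.* If $V\subset\mathbb R^N$ has norms at most $D$ and covering numbers $\mathcal N(u)$, then for $0<u_0\le D$, $E\sup_{v\in V}|\sum\varepsilon_iv_i|\le C[u_0N^{1/2}+\int_{u_0}^D\log^{1/2}\{2\mathcal N(u)\}\,du]$.
* *Bousquet's inequality.* Let $Z$ be the supremum of sums of independent, identically distributed, centred terms bounded by $b$, each sum having variance at most $\tau$. Then $Z$ exceeds $EZ+\{2u(\tau+2bEZ)\}^{1/2}+bu/3$ with probability at most $e^{-u}$.

### 3.2 One layer near one point

Fix $t\ge1$, and put $R=(t+1)^{1/2}$ and $b=e^{1-t}$. Then $f_t\le b$, and $f_t(x,\mu)>0$ implies both $w(x)>e^{-t-1}$ and $\|x-\mu\|<R$.

Call $x$ a *$t$-neighbour* of $y\in\Omega$ if $w(x)>e^{-t-1}$ and $\|x-y\|\le2R$. For such $x$ we have $w(x)k(x,y)\ge e^{-5t-5}$. Hence, by (4),

$$
n\,\mathrm{pr}(X\text{ is a }t\text{-neighbour of }y)\le e^{5t+5}. \tag{6}
$$

The next proof uses the perceptron covering argument of Zhang (2002), and passes to square roots as in Srebro, Sridharan and Tewari (2010).

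**Lemma 2.** *Let $Z_{tj}$ be the supremum of $|\sum_{i=1}^n\varepsilon_if_t(X_i,\mu)|$ over $\mu\in\Omega$ with $\|\mu-X_j\|\le R$. There is $z_t=Ct^{5/2}e^{-t/2}$ such that $E(Z_{tj}-z_t)_+\le Ce^{-10t}$.*

*Proof:* Condition on $X_j=y$ and omit the $j$th term, which is at most $b$ in absolute value. Let $Z$ be the resulting supremum, and let $S$ be the supremum of $\sum_{i\ne j}f_t(X_i,\mu)$ over the same ball. Only $t$-neighbours of $y$ contribute. Let $N$ be their number, and write $v_i=X_i-y$ for them.

Fix $0<\gamma\le1$ and a point $\mu=y+u$ of the ball. Start from $\nu=0$. As long as some $i$ has $|\langle v_i,u-\nu\rangle|>\gamma$, add $\pm\gamma v_i/(4R^2)$ to $\nu$, with the sign of that inner product. Each step lowers $\|u-\nu\|^2$ by at least $\gamma^2/(4R^2)$, so there are at most $4R^4/\gamma^2$ steps.

Classify $\mu$ by the final $\nu$ and by $\lfloor\|u\|^2/\gamma\rfloor$. The logarithm of the number of classes is at most $Ct^2\gamma^{-2}\log(N+2)$. Since

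$$
\|X_i-\mu\|^2=\|v_i\|^2-2\langle v_i,u\rangle+\|u\|^2,
$$

this squared distance varies by at most $5\gamma$ within a class, for every neighbour $X_i$.

As a function of $z$, $f_t^{1/2}$ has Lipschitz constant at most $3b^{1/2}$. Therefore, for $\mu$ and $\mu'$ in one class,

$$
\sum_{i\ne j}\{f_t(X_i,\mu)-f_t(X_i,\mu')\}^2\le225\gamma^2b\sum_{i\ne j}\{f_t^{1/2}(X_i,\mu)+f_t^{1/2}(X_i,\mu')\}^2\le900\gamma^2bS .
$$

Also $\sum_{i\ne j} f_t(X_i,\mu)^2\le bS$. Dudley's bound, with $D=30(bS)^{1/2}$ and $u_0=D(N+2)^{-1/2}$, gives

$$
E_\varepsilon Z\le Ct(bS)^{1/2}\log^{3/2}(N+2).
$$

The function $\log^3$ is concave on $[e^2,\infty)$, so (6) gives $E\log^3(N+2)\le Ct^3$. By the Cauchy–Schwarz inequality, $EZ\le Ct^{5/2}(b\,ES)^{1/2}$. Symmetrization and (4) give $ES\le1+2EZ$. Since $t^{5/2}b^{1/2}$ is bounded, these two inequalities imply $EZ\le Ct^{5/2}b^{1/2}$.

Each sum has variance at most $nPf_t^2\le b$. Bousquet's inequality now gives $\mathrm{pr}(Z>EZ+Cb^{1/2}u)\le e^{-u}$ for $u\ge1$. Integrating this tail from $u=10t$, and restoring the $j$th term, proves the lemma. □

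### 3.3 All mixing distributions

The supremum of a layer over the whole of $\Omega$ would cost a power of $\log n$. We avoid this by discarding the places where $Q$ is heavy, which affect few observations.

*Proof of Proposition 1:* By symmetrization, it suffices to bound $n^{-1}E\sup_Q|\sum\varepsilon_i\phi\{s_Q(X_i)\}|$.

Call $j$ *crowded at $t$* if $X_j$ has more than $e^{7t}$ $t$-neighbours in the sample. By (6), this has probability at most $Ce^{-2t}$. Thus the number $n_c$ of indices that are crowded at some $t\ge T$ has $En_c\le Cne^{-2T}$.

Now condition on the sample. For each $t\ge T$, assign $\mu$ to the least $j$ that is not crowded at $t$ and has $f_t(X_j,\mu)>0$, if there is one. This defines disjoint cells $A_{t1},\dots,A_{tn}$, which depend on neither $Q$ nor the signs.

Given $Q$, call $A_{tj}$ *heavy* if $Q(A_{tj})>e^{9t}/n$. There are at most $ne^{-9t}$ heavy cells. Let $Q_t$ be the restriction of $Q$ to the union of the other cells, and set

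$$
\tilde s_i=n\sum_{t\ge T}\int f_t(X_i,\mu)\,dQ_t(\mu).
$$

If $i$ is not crowded at $t$ and $f_t(X_i,\mu)>0$, then $\mu$ lies in some cell $A_{tj}$, and $X_i$ is a $t$-neighbour of $X_j$. So $\tilde s_i=s_Q(X_i)$ unless, for some $t$, either $i$ is crowded or $X_i$ is a $t$-neighbour of an $X_j$ whose cell is heavy. The number of exceptions is at most

$$
n_c+\sum_{t\ge T}ne^{-9t}e^{7t}\le n_c+Cne^{-2T}.
$$

Replacing $s_Q(X_i)$ by $\tilde s_i$ changes the signed sum by at most this amount.

The set of vectors $\tilde s$ does not depend on the signs, so contraction applies to it. For every $Q$,

$$
\frac1n\Big|\sum_i\varepsilon_i\tilde s_i\Big|\le\sum_{t\ge T}\sum_jQ_t(A_{tj})Z_{tj}\le\sum_{t\ge T}\Big\{z_t+\frac{e^{9t}}n\sum_j(Z_{tj}-z_t)_+\Big\}.
$$

By Lemma 2, the right side has expectation at most $\sum_{t\ge T}(z_t+Ce^{-t})\le CT^{5/2}e^{-T/2}$. □

## 4. THE THRESHOLD FOR CONSISTENCY

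In this section we compare $\hat g$ with $g$. To express that the estimator reproduces the sample, let $W$ be the least value of $E\{1-k(Y,\mu)\}$ over couplings of $Y\sim P_n$ and $\mu\sim\hat Q$. On $\{0,1\}^L$, the total variation distance between $\hat Q$ and $P_n$ is at most $W/(1-e^{-\psi})$.

**Theorem 1.** *Let $\Omega$ be a closed subset of $\mathbb R^L$, let $P$ be a distribution on $\Omega$ with a population fit $g$, and put $r=\hat g/g$. The following hold for all $n$, $L$, $\psi>0$ and $M\ge3$.*

*(a) The expected fraction of observations at which $\hat g/(g+1/n)$ lies outside $[1/M,M]$ is at most $CM^{-1/4}$.*

*(b) We have*

$$
E\Big\{P_n\ell(r)+P\frac{(r-1)^2}{r+1}\Big\}\le C\frac{(\log M)^{5/2}}{M^{1/2}}+4\,\mathrm{pr}\{ng(X)<M\}.
$$

*(c) Both $EW$ and $EP_n\min(n\hat g-1,1)$ are at most $CM^{-1/11}+2\,\mathrm{pr}\{ng(X)>1/M\}$.*

*Proof:* Throughout, $s=s_{\hat Q}$ for the current choice of $w$ and $T$. Integrating (1) against $Q^*$ and (3) against $\hat Q$ gives

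$$
P_n(1/r)\le1,\qquad Pr\le1. \tag{7}
$$

(a) By (2) and (7), $P_n\{(g+1/n)/\hat g\}\le2$. So the fraction of ratios below $1/M$ is at most $2/M$.

For the other side we may assume that $B=M^{2/3}\ge3$. Take $w=1/(B+ng)$ and $T=\lfloor\log B\rfloor$. Then (3) implies (4), and (5) gives $s=n\hat g/(B+ng)$ and $Ps\le1$. Where $\hat g>M(g+1/n)$, we have $s>M^{1/3}$. Proposition 1 with $\phi(s)=\min(sM^{-1/3},1)$ bounds the expected fraction of such points by $M^{-1/3}+\delta_T\le CM^{-1/4}$.

(b) We use the device of van de Geer (1996) for convex classes. The function $\phi(r)=r/(1+r)$ satisfies

$$
\frac{(r-1)^2}{r+1}=2+(r-1)-4\phi(r),\qquad\phi(1/r)=1-\phi(r).
$$

Apply the first identity to $r$ under $P$ and to $1/r$ under $P_n$, and add. By (7), and since $\ell(r)\le(1/r-1)^2/(1/r+1)$,

$$
P_n\ell(r)+P\frac{(r-1)^2}{r+1}\le4(P_n-P)\phi(r).
$$

Let $G=\{ng\ge M\}$, $w=1_G/(ng)$ and $T=\lfloor\log M\rfloor$. Then (4) holds and $s=r1_G$. Thus $(P_n-P)\phi(r)\le(P_n-P)\phi(s)+P_n(G^c)$, and Proposition 1 gives the result.

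(c) Let $G=\{ng\le1/M\}$, $w=1_G$ and $T=\lceil(\log M)/5\rceil$. By (3), $h\le1/M$.

Call $i$ *isolated* if $X_i\in G$ and no other observation in $G$ lies within distance $2T^{1/2}$ of $X_i$. Given $X_i$, the expected number of such other observations is at most $e^{4T}h(X_i)$. Let $\Delta$ be the fraction of indices that are not isolated, plus $P_n\min(s,1)$. By (5) and Proposition 1,

$$
E\Delta\le P(G^c)+e^{4T}/M+1/M+\delta_T\le P(G^c)+CM^{-1/11}.
$$

The open balls $B_i$ of radius $T^{1/2}$ about the isolated points are disjoint. Put

$$
q_i=n\hat Q(B_i),\qquad m_i=n\int_{B_i}k(X_i,\mu)\,d\hat Q(\mu)\le q_i .
$$

By (2) and (5), $1\le n\hat g(X_i)\le s(X_i)+m_i$. Summing over isolated $i$ gives $\sum\min(m_i,1)\ge n(1-\Delta)$. Since $\sum q_i\le n$, it follows that $\sum(q_i-1)_+\le n\Delta$. Hence $P_n\min(n\hat g-1,1)\le2\Delta$.

Finally, pair each isolated $X_i$ with the restriction of $\hat Q/\max(1,q_i)$ to $B_i$, and extend this to a coupling of $P_n$ and $\hat Q$. The mean of $k$ under it is at least

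$$
\frac1n\sum\frac{m_i}{\max(1,q_i)}\ge\frac1n\sum\{m_i-(q_i-1)_+\}\ge1-2\Delta .
$$

So $W\le2\Delta$. □

By (b), the condition $ng(X)\to\infty$ in probability is sufficient for consistency, both at the sample and at a new observation. By (2), consistency at the sample requires $\mathrm{pr}\{ng(X)<c\}\to0$ for every $c<1$. No logarithmic factor separates the two conditions.

When the model is correct, the second term on the left of (b) is $\int(\hat f-f)^2/(\hat f+f)$, where $f$ and $\hat f$ are the true and fitted densities. This dominates the squared Hellinger distance. For normal mixtures of any dimension, Hellinger consistency therefore holds as soon as $n(2\pi\sigma^2)^{L/2}f(X)\to\infty$ in probability.

## 5. THE DETERMINISTIC EQUIVALENT

In this section $\Omega$ is finite. We identify the fitted values in all regimes, including those in which only part of the sample is reproduced.

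### 5.1 The programme

For a positive function $w$ on the support of $P$, write $h(\mu)=nP\{wk(\cdot,\mu)\}$. Consider the problem

$$
\text{maximize }P\log w\quad\text{subject to}\quad h(\mu)+w(x)k(x,\mu)\le1\quad(x\in\operatorname{supp}P,\ \mu\in\Omega). \tag{8}
$$

The constraints are linear and imply $w\le1$, and the objective is strictly concave. So (8) has a unique solution, which we denote by $w$ from now on and extend by zero outside the support. It satisfies (4).

There are Lagrange multipliers $\Pi(x,\mu)\ge0$, vanishing on slack constraints, such that

$$
\frac1{w(x)}=ng_{Q^\circ}(x)+\frac1{P(x)}\sum_\mu\Pi(x,\mu)k(x,\mu),\qquad Q^\circ(\mu)=\sum_x\Pi(x,\mu). \tag{9}
$$

Multiplying by $P(x)w(x)$ and summing over $x$ shows that $\Pi$ has total mass one. In (9), the first term is the likelihood that a sequence receives from the rest of the sample. The second is the likelihood that it attracts by its own presence.

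**Theorem 2.** *(a) For any finite $\Omega$ and any $P$, $n$ and $\psi>0$,*

$$
EP_n\ell(nw\hat g)\le Cv^{1/23},\qquad v=\max_\mu nP\{w^2k(\cdot,\mu)^2\}.
$$

*(b) If $P$ is a $p_0$-mutable distribution on $\{0,1\}^L$, then for every $n$ and every $0<p<\frac12$,*

$$
EP_n\ell(nw\hat g)\le C\exp\{-p_0\,p^2(1-2p)L/23\}.
$$

For fixed $p_0$, the bounds in (b) can be summed over any grid of $e^{o(L)}$ values of $p$ in a compact subinterval of $(0,\frac12)$. The description then holds for all these levels of the tree at once.

### 5.2 The general bound

*Proof of Theorem 2(a):* We may assume that $v<1/16$. Put

$$
r_i=nw(X_i)\hat g(X_i),\qquad T=\lceil\{\log(1/v)\}/11\rceil,\qquad\lambda=v^{1/4}.
$$

We bound the averages of $r_i$ and of $1/r_i$ separately.

*The average of $r_i$.* Call $i$ *isolated* if no $j\ne i$ has both $w(X_j)>e^{-T}$ and $\|X_j-X_i\|^2\le4T$. Any such $j$ has $w(X_j)^2k(X_j,X_i)^2\ge e^{-10T}$. So $i$ fails to be isolated with probability at most $e^{10T}v$.

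Write $r_i=s(X_i)+u_i$, where $s=s_{\hat Q}$ and $u_i=n\int(wk-F)(X_i,\mu)\,d\hat Q(\mu)$. By (5), the integrand is positive only if $w(X_i)>e^{-T}$ and $\|X_i-\mu\|^2<T$. For each $\mu$ this happens for at most one isolated $i$, and by (8) the integrand is then at most $1-h(\mu)$. Hence

$$
\frac1n\sum_{i\text{ isolated}}u_i\le1-\int h\,d\hat Q .
$$

On the other hand, $P_n\min(s,3)\le\int h\,d\hat Q+(P_n-P)\min(s,3)$. The integrals of $h$ cancel on adding. Proposition 1 with $\phi(s)=\min(s,3)/3$ then gives

$$
E\,\frac1n\sum_{i\text{ isolated}}\min(r_i,3)\le1+3\delta_T. \tag{10}
$$

*The average of $1/r_i$.* We use $\Pi$ to build a competitor to $\hat Q$. Let $G$ be the set of $x$ in the support with $\sum_\mu\Pi(x,\mu)\le P(x)/\lambda$. Then $P(G^c)\le\lambda$. Define

$$
\tilde Q(\mu)=\sum_{y\notin G}\Pi(y,\mu)+\frac1n\sum_{j:X_j\in G}\frac{\Pi(X_j,\mu)}{P(X_j)},\qquad Y(x,y)=\frac{1_G(y)}{P(y)}\sum_\mu\Pi(y,\mu)k(x,\mu).
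$$

The expected total mass of $\tilde Q$ is one, and

$$
ng_{\tilde Q}(x)=ng_{Q^\circ}(x)+\sum_jY(x,X_j)-nPY(x,\cdot).
$$

For $x\in G$, equation (9) reads $1/w(x)=ng_{Q^\circ}(x)+Y(x,x)$. Thus, when $X_i\in G$,

$$
nw(X_i)g_{\tilde Q}(X_i)=1+\xi_i,\qquad\xi_i=w(X_i)\Big\{\sum_{j\ne i}Y(X_i,X_j)-nPY(X_i,\cdot)\Big\}.
$$

Given $X_i=x$, the second moment of $\xi_i$ is at most $nw(x)^2P\{Y(x,\cdot)^2\}$. By the Cauchy–Schwarz inequality and the definition of $G$,

$$
P\{Y(x,\cdot)^2\}\le\lambda^{-1}\sum_\mu Q^\circ(\mu)k(x,\mu)^2 .
$$

Averaging over $x$ gives $E\xi_i^2\le v/\lambda$. Therefore $\mathrm{pr}(|\xi_i|>\lambda)\le v/\lambda^3=\lambda$.

Let $J$ be the set of isolated $i$ with $X_i\in G$ and $|\xi_i|\le\lambda$. Then $E(1-|J|/n)\le e^{10T}v+2\lambda$. Integrating (1) against $\tilde Q$ and keeping the terms in $J$ gives $(1-\lambda)n^{-1}\sum_{i\in J}1/r_i\le\tilde Q(\Omega)$. Since $\lambda\le\frac12$,

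$$
E\,\frac1n\sum_{i\in J}\frac1{r_i}\le1+2\lambda. \tag{11}
$$

*Conclusion.* For all $r>0$ we have $\ell(r)\le\min(r,3)+1/r-2$. Use this on $J$, and use $\ell\le1$ elsewhere. By (10) and (11),

$$
EP_n\ell(nw\hat g)\le3\delta_T+2\lambda+3(e^{10T}v+2\lambda)\le Cv^{1/23}.\qquad\square
$$

### 5.3 Mutable populations

It remains to show that $v$ is small. The reason is that the solution of (8) inherits the smoothness of the kernel.

*Proof of Theorem 2(b):* The support of $P$ is the whole cube. Put $m(x)=\min_\mu\{1-h(\mu)\}/k(x,\mu)$. Feasibility gives $w\le m$, and (9) gives $w\le1/(ng_{Q^\circ})$. If $w(x)<m(x)$, all the constraints indexed by $x$ are slack, so $\Pi(x,\cdot)=0$ and the second inequality is an equality. Hence

$$
w=\min\{m,\ 1/(ng_{Q^\circ})\}.
$$

Changing one site of $x$ changes each $k(x,\mu)$ by a factor $e^{\pm\psi}$. It therefore changes $m$, $g_{Q^\circ}$ and $w$ by a factor at most $e^\psi$.

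Fix $\mu$, and let $\nu(x)=nP(x)w(x)k(x,\mu)/h(\mu)$. This is a probability distribution, and changing one site changes it by a factor at most $e^{2\psi}(1-p_0)/p_0$. So $\nu$ is $q$-mutable with

$$
q=\{1+e^{2\psi}(1-p_0)/p_0\}^{-1}\ge p_0(1+e^\psi)^{-2}=p_0p^2 .
$$

Since $w\le1$, $h\le1$ and $1-e^{-\psi}\ge1-2p$, Lemma 1 gives

$$
nP\{w^2k(\cdot,\mu)^2\}\le\nu\{k(\cdot,\mu)\}\le\exp\{-p_0p^2(1-2p)L\}.
$$

Part (a) completes the proof. □

## 6. CASE STUDIES

In this section $\Omega=\{0,1\}^L$. We first locate the part of the tree that carries information, and then solve (8) for two populations.

### 6.1 The time scale of the tree

**Corollary 1.** *Let $P$ be $p_0$-mutable, fix $0<c<1$, and let $n\to\infty$.*

*(a) If $e^\eta+1\le2p_0L/\{(1+c)\log n\}$, then $W\to0$ and $n\hat g(X_1)\to1$ in probability.*

*(b) If $e^\eta-1\ge2L/\{(1-c)\log n\}$, then the fit is consistent at the sample and at a new observation.*

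*Proof:* We have $1-e^{-\psi}=2/(e^\eta+1)$. In case (a), Lemma 1 gives $nPg\le n^{-c}$, and Theorem 1(c) applies with $M=n^{c/2}$. In case (b), $\psi\le2/(e^\eta-1)\le(1-c)(\log n)/L$. So $ng\ge ne^{-\psi L}\ge n^c$ everywhere, and Theorem 1(b) applies. □

Suppose that $P=A(Q,p_0)$ with $p_0$ fixed, and that $\log n=o(L)$. The change then takes place at $\eta=\log(L/\log n)+O(1)$, which tends to infinity, while the ancestors live at the fixed time $-\log(1-2p_0)$. At their true time the tree shows only the sample. This is so even if $Q$ has a single support point.

### 6.2 The number of sequences required at the true time

Let $P=A(Q,p)$ and fit the model at the same $p$. Then $g(x)=P(x)/(1-p)^L$. Put $N_L=\{2(1-p)\}^L$.

Part (b) below uses a theorem of Y. Chen (2025) on Talagrand's convolution conjecture, which is needed nowhere else. It implies that for fixed $p$, and $U$ uniform on the cube,

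$$
t\,\mathrm{pr}\{2^LP(U)\ge t\}\to0\quad\text{as }t\to\infty, \tag{12}
$$

uniformly over $L$ and over $P=A(Q,p)$.

**Corollary 2.** *Fix $p$ and let $L\to\infty$.*

*(a) The fit is consistent at the sample, uniformly in $Q$, if and only if $n/N_L\to\infty$.*

*(b) If $n/N_L\to0$, then for any sequence of distributions $Q$ the fit is consistent at the sample if and only if $nP(X)/(1-p)^L\to\infty$ in probability.*

*Proof:* (a) We have $P(1/g)=N_L$, so $\mathrm{pr}\{ng(X)<M\}\le MN_L/n$. Theorem 1(b) gives sufficiency.

For necessity, take $Q$, and hence $P$, to be uniform. Then $g=1/N_L$. By symmetry and uniqueness, the solution of (8) is constant, so $w=1/(1+n/N_L)$. Theorem 2 shows that $\hat g(X_1)/g$ is asymptotic in probability to $1+N_L/n$.

(b) Sufficiency is Theorem 1(b). If the fit is consistent at the sample, then $\mathrm{pr}\{ng(X)<\frac12\}\to0$ by (2). Put $t=N_L/n\to\infty$, so that $ng=2^LP/t$. For fixed $M$, (12) gives

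$$
\mathrm{pr}\{\tfrac12\le ng(X)\le M\}\le Mt\,\mathrm{pr}\{2^LP(U)\ge t/2\}\to0.\qquad\square
$$

### 6.3 One ancestor at the critical sample size

For the uniform population the fitted value is $g+1/n$. A single ancestor gives a different answer. Let $\Phi$ denote the standard normal distribution function.

**Corollary 3.** *Let $P$ be the single ancestor model with fixed $p$, fitted at the same $p$. Suppose that $L\to\infty$ and*

$$
\psi^{-1}\log n=pL+z\{p(1-p)L\}^{1/2}+o(L^{1/2}).
$$

*Then $\hat g(X_1)/\max\{\Phi(z)g(X_1),\,1/n\}\to1$ in probability.*

*Proof:* Take the ancestor to be zero and write $|x|$ for the number of ones in $x$, so that $g(x)=e^{-\psi|x|}$. By the central limit theorem, $P\min(ng,1/a)\to\Phi(z)/a$ for each fixed $a>0$. The left side is continuous and nonincreasing in $a$. So for large $L$ there is $\alpha$ with $P\min(ng,1/\alpha)=1$, and $\alpha\to\Phi(z)$.

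Put $w_0=1/\max(1,\alpha ng)$ and $h_0(\mu)=nP\{w_0k(\cdot,\mu)\}$. Then $h_0(\mu)$ is the mean of $\min(ng,1/\alpha)$ when the ancestor is $\mu$. This function decreases with $|x|$, so $h_0(\mu)\le h_0(0)=1$.

If $|\mu|\le pL/2$, then $w_0(x)k(x,\mu)\le e^{\psi|\mu|}/(\alpha n)\to0$ uniformly. If $|\mu|>pL/2$, the mean of $|x|$ under ancestor $\mu$ exceeds $pL$ by at least $(1-2p)pL/2$, so $h_0(\mu)\to0$ uniformly by Hoeffding's inequality. Hence $w_0/\{1+o(1)\}$ is feasible for (8). The first-order condition at the optimum $w$ then gives $P(w_0/w)\le1+o(1)$.

Conversely, $1/w_0=\alpha ng+(1-\alpha ng)_+$ and $P(1-\alpha ng)_+=1-\alpha$. Since $h(0)\le1$ and $w\le1$,

$$
P(w/w_0)\le\alpha h(0)+1-\alpha\le1 .
$$

Thus $P(w/w_0+w_0/w-2)\to0$, so $w/w_0\to1$ in probability. Theorem 2 completes the proof. □

In this window a fraction $1-\Phi(z)$ of the sequences receive fitted value $1/n$, as if each were its own ancestor. The likelihood of the remaining sequences is reduced by the factor $\Phi(z)$, although $ng$ tends to infinity at them. Overfitting in one part of the sample thus biases the fit in the other part, and (8) gives the size of the bias.

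## 7. DISCUSSION

We have shown that the reliability of a level of the mixture tree is governed by the single random variable $ng(X)$, for any population and any sequence length. For mutable populations of long sequences, the fitted likelihoods are given by the programme (8) whether or not the level is reliable. When $\log n$ is small compared with $L$, the height at which the sequences begin to share ancestors is set mainly by $L/\log n$, and should not be read as an evolutionary time.

Some questions remain. The exponents $1/11$ and $1/23$ have not been optimized, and in fixed dimension the rates cited in section 1 are sharper than Theorem 1(b). Theorem 2(b) gives no information when $p$ is of order $L^{-1/2}$ or less, and Corollary 2(b) leaves out sample sizes of exact order $N_L$. Finally, our bounds are averages over the sample and allow a vanishing fraction of exceptional sequences. Counting the components exactly would require control of these sequences as well.

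## References

Aragam, B. and Yang, R. (2024). Model-free estimation of latent structure via multiscale nonparametric maximum likelihood. arXiv:2410.22248.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, S.-C. and Lindsay, B. G. (2006). Building mixture trees from binary sequence data. *Biometrika*, 93:843–860.

Chen, Y. (2025). Talagrand's convolution conjecture up to loglog via perturbed reverse heat. arXiv:2511.19374.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Harrison, M. T. and Kontoyiannis, I. (2008). Estimation of the rate–distortion function. *IEEE Transactions on Information Theory*, 54:3757–3762.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27:887–906.

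Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lei, E., Hassani, H., and Saeedi Bidokhti, S. (2022). Neural estimation of the rate-distortion function with applications to operational source coding. *IEEE Journal on Selected Areas in Information Theory*, 3:674–686.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11:86–94.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications*. Institute of Mathematical Statistics.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48:738–762.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 23.

van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. *Journal of Nonparametric Statistics*, 6:293–310.

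Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Yang, Y., Eckstein, S., Nutz, M., and Mandt, S. (2023). Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550.
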